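# The Exact Cost of Privacy for Sampled Vector Aggregation, from a Trusted Curator to the Shuffle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scott, Cormode and Maple aggregate $n$ vectors in $[0,1]^d$ by letting each user sample one coordinate, and they measure error against the sum of the sampled entries. We determine the optimal error for this task up to constant factors. Let $\lambda=\varepsilon^{-2}\ln(1/\delta)$, and assume that $\varepsilon\le1$, $\delta\le n^{-2}$, and $n$ and $d$ exceed a large constant multiple of $\lambda$. If $(\varepsilon,\delta)$-Differential Privacy must hold against an observer who knows which coordinates $b$ other users sampled, the optimal mean squared error is $\Theta(\lambda+\lambda^{2/3}\min\{b,d\}^{1/3})$. For shuffle protocols that tolerate collusion by half of the users, it is $\Theta(\lambda^{2/3}\min\{n,d\}^{1/3})$ when any number of messages is allowed. This improves the original bound by a factor of $(nd)^{1/3}$, and for $d\ge n$ a single message is already optimal. A trusted curator who keeps all of the samples secret achieves error $\Theta(\lambda)$, using a privacy blanket that adapts to the data at every scale.

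## 1 Introduction

Differential Privacy (DP) limits what a released statistic can reveal about one participant. When participants hold long vectors, as in Federated Learning, it is common for each to contribute only a randomly chosen coordinate. If user $i$ holds $x_i\in[0,1]^d$ and draws $\alpha_i$ uniformly from $[d]$, the resulting non-private aggregate is the *sampled sum*
$$S=\sum_{i=1}^n x_i^{(\alpha_i)}e_{\alpha_i}.$$

Scott, Cormode and Maple [1] gave a protocol in the Single-Message Shuffle Model whose output $Z$ satisfies $\mathsf E\|Z-S\|_2^2=O(\lambda^{2/3}d^{2/3}n^{1/3})$ when $n\gtrsim d\lambda$. Multiplying by $(d/n)^2$ gives their normalized rate $d^{8/3}n^{-5/3}$. They proposed multi-message protocols as a direction for further work.

In this work we ask how close to $S$ any private output can be. The question differs from ordinary private summation because the target is random, and its randomness can help to hide a user. The answer turns out to depend on how many of the *other* users' samples are known to the observer. We call a mechanism *$b$-private* if it is $(\varepsilon,\delta)$-DP against an observer who knows any $b$ of them.

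Throughout the paper we assume that, for a sufficiently large absolute constant $C_0$,
$$n\ge2,\qquad 0<\varepsilon\le1,\qquad 0<\delta\le n^{-2},\qquad \min\{n,d\}\ge C_0\lambda,\quad\text{where }\lambda=\frac{\ln(1/\delta)}{\varepsilon^2}.\tag{1}$$
All implied constants are absolute.

**Theorem 1.1.** *Under (1), for every $0\le b<n$, the least worst-case value of $\mathsf E\|Z-S\|_2^2$ over $b$-private mechanisms is*
$$\Theta\big(\lambda+\lambda^{2/3}\min\{b,d\}^{1/3}\big).$$

**Theorem 1.2.** *Under (1), the least worst-case value of $\mathsf E\|Z-S\|_2^2$ over shuffle protocols that tolerate $\lfloor n/2\rfloor$ colluding users, with any number of messages, is*
$$\Theta\big(\lambda^{2/3}\min\{n,d\}^{1/3}\big).$$
*One message per user achieves $O(\lambda^{2/3}n^{1/3})$, which is optimal when $d\ge n$.*

In the range covered by [1], the best normalized error of such a protocol is therefore $\Theta(\lambda^{2/3}d^{7/3}n^{-2})$. For $d\ge n$, further messages gain only a constant factor, whereas a trusted curator gains a factor of $(n/\lambda)^{1/3}$. Ordinary summation behaves differently, since there multi-message protocols match the curator [7].

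Like the analysis in [1], these results concern the error added for privacy. Using $dS/n$ to estimate the true average incurs a separate sampling error, which can be of order $d^2/n$. The quantity we study also has a direct meaning when $d\gg n^2$. The $\alpha_i$ then act as distinct random pseudonyms, $S$ is a pseudonymized table, and $\|Z-S\|_2^2$ is the total distortion of that table.

## 2 Related Work

Balle *et al.* [2] introduced the privacy blanket. For fixed privacy parameters, they showed that single-message scalar summation with a common randomizer has mean squared error $\Theta(n^{1/3})$. Asi *et al.* [3] studied the true sum of vectors, and pointed out that [1] treats the sampled vectors as the true ones. Takagi and Liew [4] optimized single-message randomizers for unbiased mean estimation, and Wang *et al.* [5] studied the error of individual shuffled reports. The single-message lower bounds in this literature do not constrain protocols with many messages.

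With many messages, the secure summation of Ishai *et al.* [6] can be combined with divisible noise [7]. Applied to each coordinate of $S$, this gives error $O(d/\varepsilon^2)$. Robustness to collusion was formalized by Balcer *et al.* [8], and lower bounds for robust protocols are known for other tasks, including distinct elements and selection [8, 9].

Placing a contribution in one secret random position is known as random allocation, or balls-and-bins sampling [10, 11]. The general reduction in [10] conditions on the positions of all other users, which is our case $b=n-1$. Theorem 1.1 shows that such conditioning can cost a polynomial factor. Independent Gaussian noise is far from optimal even in that case. A unit entry stands out among $d$ noisy zeros unless the variance is $\Omega(1/\log d)$, so the error is $\Omega(d/\log d)$; see [12] for a related limitation.

Our proofs use several existing ideas. The lower bound is a fingerprinting argument [13], and gains its factor of $\ln(1/\delta)$ through group privacy as in [14]. The two shuffle protocols follow the trade-off of [2]. The privacy of the single-message one also follows from general amplification theorems [15].

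Our curator uses a dyadic hierarchy, as in private synthetic data [16]. That work releases a fixed empirical measure, so its levels can be privatized separately and composed. Here every level depends on the same secret samples, and a different argument is needed. We bound the posterior of a user's position, in the spirit of [10, 17], by an approximate form of the Mecke identity for Poisson processes. The new elements are this mechanism, its inductive analysis, and the use of a coalition in the lower bound.

## 3 Preliminaries

A dataset is $D=(x_1,\dots,x_n)\in([0,1]^d)^n$. The samples $\alpha_1,\dots,\alpha_n$ are independent and uniform on $[d]$.

We fix $w=\lceil C_1\lambda\rceil$, where $C_1$ is a large absolute constant and $C_0$ is large compared with $C_1$. Since $\delta\le n^{-2}$, each quantity of the form $n^{O(1)}e^{-\Omega(\varepsilon^2w)}$ below is at most $\delta/100$.

### 3.1 Models of Differential Privacy

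Write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. This relation is preserved by post-processing and by mixing. Along a chain of such relations the values of $\varepsilon$ add. If their total is at most $1$, the resulting $\delta$ is at most $e$ times the sum of the individual ones.

A *mechanism* is a randomized map from $(D,\alpha_1,\dots,\alpha_n)$ to $Z\in\mathbb R^d$. It is *$b$-private* if the following holds for every coalition $C\subseteq[n]$ with $|C|\le b$. For any two datasets that differ in one user outside $C$, the two laws of $(Z,(\alpha_i)_{i\in C})$ are related by $\approx_{\varepsilon,\delta}$. Probabilities include the draw of the samples. The case $b=0$ is the Centralized Model.

### 3.2 Robust Shuffle Model

In a shuffle protocol, user $i$ draws $\alpha_i$ and applies a local randomizer to $(x_i,\alpha_i)$, producing any number of messages. The randomizers may differ between users. An analyzer computes $Z$ from a uniformly random permutation of all the messages.

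The protocol is *robust* [8] if the shuffled messages of every set of at least $\lceil n/2\rceil$ users are $(\varepsilon,\delta)$-DP. A robust protocol is a $\lfloor n/2\rfloor$-private mechanism, because the samples and messages of a coalition can be generated in post-processing.

### 3.3 Measuring Accuracy

We define $\mathrm{MSE}=\sup_D\mathsf E\|Z-S\|_2^2$. For the protocol of [1], this is the sum of per-report variances bounded in its accuracy analysis. That protocol allows $t$ samples per user and recommends $t=1$, which is the case we treat.

### 3.4 Two Tests for Indistinguishability

Part (a) below is the usual blanket estimate, and part (b) is a form of advanced composition [18].

**Lemma 3.1.** *Let $L=dP/dQ$ and $0<\varepsilon'\le1$.*

*(a) Suppose that under $Q$, $L$ is the average of $N\ge B$ independent variables in $[0,B]$ with mean $1$. Then $P\approx_{\varepsilon',\delta'}Q$ with $\delta'=2e^{-\Omega(\varepsilon'^2N/B)}$.*

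*(b) Suppose that $L=\prod_s(1+G_s)$ for a finite adapted sequence $G_s\ge-1$. Suppose also that $\mathsf E_Q[e^{tG_s}\mid\text{past}]\le e^{t^2v_s/2}$ for all real $t$, where $v_s$ is determined by the past and $\sum_sv_s\le v\le1/2$. Then $P\approx_{\varepsilon',\delta'}Q$ with $\delta'=3e^{-\varepsilon'^2/(32v)}$.*

*In both cases $\mathsf E_QL^2\le2$.*

*Proof.* The second moment is at most $1+B/N$ in (a) and $e^v$ in (b). Put $\eta=Q(|\ln L|>\varepsilon')$. By Cauchy–Schwarz the same event has $P$-probability at most $\sqrt{2\eta}$, so $\delta'=\sqrt{2\eta}$ suffices. A Chernoff bound now gives (a).

For (b), averaging the hypothesis over $t\sim N(0,1/(2v))$ gives
$$\mathsf E_Q\big[e^{G_s^2/(4v)}\mid\text{past}\big]\le(1-v_s/(2v))^{-1/2}\le e^{v_s/(2v)}.$$
Hence $Q(\sum G_s^2>\varepsilon'/4)\le2e^{-\varepsilon'/(16v)}$. The hypothesis also gives $Q(|\sum G_s|>\varepsilon'/2)\le2e^{-\varepsilon'^2/(8v)}$. Outside these two events every $|G_s|\le1/2$, so $|\ln L|\le|\sum G_s|+\sum G_s^2\le\varepsilon'$. Thus $\eta\le4e^{-\varepsilon'^2/(16v)}$. ∎

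## 4 Private Release of the Sampled Sum

We first construct a $b$-private mechanism with error $O(\lambda+\lambda^{2/3}b^{1/3})$, and then turn to the Shuffle Model.

### 4.1 Basic Randomizer

A uniform blanket is expensive because each random report adds constant error. We instead let a few users report at low precision, use their reports to hide somewhat more precise ones, and continue in this way. The precision at each location depends on how many users have data there.

Let $K=2^\kappa\ge1$ be the least power of two with $K^3w\ge b$, and put
$$a_\ell=80K^3w\,(3/2)^\ell.$$
The dyadic intervals of level $\ell$ partition $[0,1]$ into $2^\ell$ equal parts, and $I_\ell(x)$ is the one containing $x$. For a coordinate $j$ and an interval $I$ of level $\ell$, define
$$c_j(I)=\#\{i:x_i^{(j)}\in I\},\qquad \tau_j(I)=2\tau_j(\text{parent of }I)+\frac{a_\ell}{\max\{a_\ell,c_j(I)\}},\tag{2}$$
where the parent term is zero at the root. The root has threshold $\tau_0=\min\{1,a_0/n\}\ge2/n$. All thresholds at level $\ell^*=\lceil\log_2n\rceil$ are therefore at least $1$.

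> **Algorithm 1: report of user $i$, computed by the curator.**
> 1. Let $j=\alpha_i$ and $x=x_i^{(j)}$. Draw $U_i$ uniformly from $(0,1]$.
> 2. Let $\ell$ be the least level with $\tau_j(I_\ell(x))\ge U_i$. We say that $i$ *stops* at $I_\ell(x)$.
> 3. With probability $K^{-2}$, draw $y_i$ uniformly from $I_\ell(x)$. Otherwise draw it uniformly from $I_{\ell+\kappa}(x)$.
> 4. Return the report $(\alpha_i,y_i)$.

When $b=0$ we have $K=1$, and the reported value is simply uniform in the stopping interval.

### 4.2 Private Summation of the Reports

> **Algorithm 2: the curator.**
> 1. Generate the $n$ reports independently. Add $Kw$ independent *dummies*, each uniform on $[d]\times[0,1]$.
> 2. Let $T$ be the sum of $ye_j$ over all reports and dummies $(j,y)$.
> 3. Compute the bias $B(D)=\mathsf E[T-S]$, which is a deterministic function of $D$.
> 4. Return $Z=T-B(D)+N(0,(w/d)I_d)$.

### 4.3 Privacy Analysis of Algorithms

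**Theorem 4.1.** *Under (1), Algorithm 2 is $b$-private.*

Fix $D,D'$ differing in user $u$, and a coalition $C\not\ni u$ of size at most $b$. User $u$ affects the output through their own report, through the thresholds used by the others, and through the bias. We treat these in turn.

**Lemma 4.2.** *Under either dataset, consider the shuffled list of the dummies and the reports of all users outside $C$. Replacing the report of $u$ by one more dummy changes its law by at most $\approx_{\varepsilon/4,\delta/100}$.*

*Proof.* See Appendix A. ∎

**Lemma 4.3.** *The laws of the labelled reports $(\alpha_i,y_i)_{i\ne u}$ under $D$ and $D'$ are related by $\approx_{\varepsilon/4,\delta/100}$. Moreover, $\|B(D)-B(D')\|_2\le10/\sqrt d$.*

*Proof.* Fix $j$. Call an interval $J$ of level at most $\ell^*$ *changed* if it contains exactly one of the two values of user $u$ at $j$. The changed intervals lie on two nested chains. Let $c^-(J)$ count the users other than $u$ in $J$. By (2), for every $I$ of level at most $\ell^*$,
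$$|\ln\tau_j(I)-\ln\tau_j'(I)|\le\max_{\text{changed }J\supseteq I}\frac1{\max\{a_0,c^-(J)\}},\tag{3}$$
where an empty maximum is zero.

For $i\ne u$, let $\zeta_{ij}$ be the same maximum taken over changed $J\ni x_i^{(j)}$. On one chain, order the users by the deepest interval containing them, deepest first. Every interval of that chain containing the $s$th user has $c^-\ge s$. Therefore
$$\sum_{i\ne u}\zeta_{ij}^2\le2\sum_{s\ge1}\max\{a_0,s\}^{-2}\le4/a_0.\tag{4}$$

Now fix $i\ne u$ and condition on $\alpha_i=j$. Put $F_\ell=\min\{1,\tau_j(I_\ell(x_i^{(j)}))\}$ and $F_{-1}=0$. Let $\nu_\ell$ be the density of $y_i$ given a stop at level $\ell$, and note that $\nu_{\ell+1}\le2\nu_\ell$. The density of $y_i$ is
$$f=\sum_{\ell\le\ell^*}(F_\ell-F_{\ell-1})\nu_\ell=\nu_{\ell^*}+\sum_{\ell<\ell^*}F_\ell(\nu_\ell-\nu_{\ell+1}).\tag{5}$$

By (3), $|F_\ell-F'_\ell|\le2\zeta_{ij}F_\ell$, and this difference vanishes unless the threshold at level $\ell$ is at most $3/2$. In that case the doubling in (2) gives $F_{\ell-1}\le\frac34F_\ell$, so $F_\ell\le4(F_\ell-F_{\ell-1})$. Since $|\nu_\ell-\nu_{\ell+1}|\le\nu_\ell$, we obtain
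$$|f-f'|\le8\zeta_{ij}f.$$

The variables $\zeta_{i\alpha_i}^2$ are independent and lie in $[0,a_0^{-2}]$. By (4) and a Chernoff bound, their sum exceeds $8/a_0$ with probability at most $e^{-a_0}$. Given any other outcome of the samples, Hoeffding's lemma lets us apply Lemma 3.1(b) with $v=512/a_0\le7/w$. This proves the first assertion.

For the second, the means of $\nu_\ell$ and $\nu_{\ell+1}$ differ by at most $2^{-\ell}$. Also $|F_\ell-F_\ell'|$ is at most the right side of (3), in which we replace the maximum by a sum. By (5), a changed interval $J$ of level $k$ then contributes at most
$$\frac{c^-(J)}{\max\{a_0,c^-(J)\}}\sum_{\ell\ge k}2^{-\ell}\le2^{1-k}$$
to the change in $\sum_{i\ne u}\mathsf E[y_i\mid\alpha_i=j]$. There are at most two changed intervals per level, so the total is at most $8$. The bias of user $u$ changes by at most $2$. Hence each coordinate of $B$ changes by at most $10/d$. ∎

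*Proof of Theorem 4.1.* Consider the view consisting of the labelled reports of $C$ and the shuffled list of the remaining reports and the dummies. It determines $(T,(\alpha_i)_{i\in C})$.

Starting from $D$, replace the report of $u$ by a dummy using Lemma 4.2. Switch to $D'$ using Lemma 4.3, and restore the report of $u$ using Lemma 4.2 again. Each step costs $(\varepsilon/4,\delta/100)$.

The vector $-B(D)+N(0,(w/d)I_d)$ is independent of this view. By Lemma 4.3 and the Gaussian mechanism [18], it is $(\varepsilon/4,\delta/100)$-DP. Basic composition completes the proof. ∎

### 4.4 Accuracy Bounds for the Curator

**Theorem 4.4.** *Under (1), Algorithm 2 has $\mathrm{MSE}=O(\lambda+\lambda^{2/3}b^{1/3})$.*

*Proof.* The vector $Z-S$ is a sum of independent centred vectors, so
$$\mathsf E\|Z-S\|_2^2\le\sum_i\mathsf E\big(y_i-x_i^{(\alpha_i)}\big)^2+Kw+w.$$
A stop at level $\ell$ has expected squared error at most $2\cdot4^{-\ell}/K^2$. Given $\alpha_i=j$, a user in $I$ stops there with probability at most $\tau_j(I)$.

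Let $s_\ell$ be the sum of $c_j(I)\tau_j(I)$ over the intervals of level $\ell$. By (2), $s_\ell\le2s_{\ell-1}+3^\ell a_0$, so $s_\ell\le3^{\ell+1}a_0$ for every $j$. The sum over users is thus at most
$$\frac2{K^2}\sum_{\ell\ge0}4^{-\ell}3^{\ell+1}a_0=\frac{24a_0}{K^2}=O(Kw).$$
Finally, $K\le\max\{1,2(b/w)^{1/3}\}$. ∎

### 4.5 Improved Bounds for the Shuffle Model

The protocol of [1] sets its noise rate proportional to $d$. This factor is unnecessary, because the sampled coordinate is itself secret and uniform.

**Theorem 4.5.** *Under (1), there is a robust single-message protocol with $\mathrm{MSE}=O(\lambda^{2/3}n^{1/3})$.*

*Proof.* Use the protocol of [1] with $k=\lceil(n/w)^{1/3}\rceil$ and $\gamma=8(k+1)w/n\le1/2$. User $i$ rounds $kx_i^{(\alpha_i)}$ without bias to an adjacent integer. With probability $\gamma$ the result is replaced by a uniform element of $\{0,\dots,k\}$. The message is $(\alpha_i,y_i)$, and the analyzer returns
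$$\sum_i\frac{y_i/k-\gamma/2}{1-\gamma}\,e_{\alpha_i}.$$
The MSE is at most $4n(1/(4k^2)+\gamma)=O(w^{2/3}n^{1/3})$.

Except with probability $e^{-\Omega(w)}$, at least $(k+1)w$ honest users other than $u$ make the replacement. Condition on this set and on the messages of the remaining users other than $u$. The replaced messages are uniform on $[d]\times\{0,\dots,k\}$, and the message of $u$ has density at most $k+1$ relative to that law.

After shuffling, the density relative to an all-uniform list is the average of this density over the positions. Apply Lemma 3.1(a) with $\varepsilon'=\varepsilon/2$ to each of the two inputs of $u$. ∎

With more messages, the coordinates can take over the role that the users play in this argument.

**Theorem 4.6.** *Under (1), $\mathrm{MSE}=O(\lambda^{2/3}d^{1/3})$ is achieved by an $(n-1)$-private mechanism, and also by a robust multi-message protocol.*

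*Proof.* Round all inputs down to the grid $\mathbb Z/n$, which moves $S$ by at most $1$ in norm. On this grid let
$$\rho_h(y)=\beta_he^{-|y|/h},\qquad\beta_h=\tanh\big(1/(2nh)\big),$$
be the discrete Laplace law, whose variance is at most $2h^2$. Take $h=(w/d)^{1/3}\le1$.

Let $\varphi$ be the law of one draw from $\rho_h$ plus a $\mathrm{Poisson}(h^2)$ number of independent draws from $\rho_1$. The mechanism adds noise $N\sim\varphi^{\otimes d}$, for which $\mathsf E\|N\|_2^2\le4dh^2=4w^{2/3}d^{1/3}$.

Write $\varphi=e^{-h^2}\rho_h+\psi$, and let $x\in[0,1]$ be a grid point. Since $\psi$ is a convolution with $\rho_1$, we have $\psi(y-x)\le e\psi(y)$. Concavity of $\tanh$ gives $\beta_h\le\beta_1/h$ and $\sum_y\rho_h(y)e^{-|y|}\ge\beta_h/\beta_{h/2}\ge1/2$. Consequently
$$\rho_h(y-x)\le(e\beta_1/h)e^{-|y|},\qquad\psi(y)\ge\tfrac12h^2e^{-h^2}\beta_1e^{-|y|}.$$
It follows that $\varphi(y-x)/\varphi(y)\le e+2e/h^3\le9d/w$.

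Condition on all samples except $\alpha_u$. The density of $x_u^{(\alpha_u)}e_{\alpha_u}+N$ relative to $N$ is
$$\frac1d\sum_j\frac{\varphi(N_j-x_u^{(j)})}{\varphi(N_j)}.$$
Two applications of Lemma 3.1(a) give $(n-1)$-privacy, even with $\delta/10$ in place of $\delta$.

For the shuffle protocol we follow [7]. The law $\varphi$ is infinitely divisible on the grid, so each user can add a $1/\lceil n/2\rceil$ share of $N$. Every honest set then supplies a full copy of $N$, and the total variance at most doubles.

We use the following result of Ishai *et al.* [6]. Suppose that each of at most $n$ users splits an element of $\mathbb Z_q$ into a suitable number $O(\sigma+\log q+\log n)$ of random additive shares. Then the shuffled shares of any two inputs with equal sum are within total variation distance $2^{-\sigma}$.

Apply this to each coordinate, in units of $1/n$, with $q=2n^2$ and $d2^{-\sigma}\le\delta/10$. This gives robustness. The analyzer decodes each coordinate into $[-n/2,3n/2)$. The target lies in $[0,n]$, so wraparound multiplies the absolute error by at most $3$. ∎

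## 5 Lower Bounds

An accurate output reproduces most sampled values to high precision, and a precise value is a fingerprint of its owner. The entries of the other users can hide this fingerprint. Once their positions are known, only spurious entries can do so, and each of those adds constant error.

Put $g=\lfloor\ln(1/\delta)/(4\varepsilon)\rfloor$. By (1), we have $\delta\le2^{-20}$ and $\ln(1/\delta)/(8\varepsilon)\le g\le\lambda$. In this section $K$ is a free positive integer.

**Lemma 5.1.** *There is an absolute constant $c\in(0,1]$ with the following property. Let $m\le\min\{n,d/100\}$ be a positive multiple of $g$. Suppose that a $b$-private mechanism has $\mathrm{MSE}=\mathcal E\le m/(6400K^2)$. Then:*

*(a) $2m\ge cK\lambda$;*

*(b) if $b\ge m$, then $1600\,\mathcal E+g\ge cK\lambda$.*

*Proof.* We prove both parts together. Let $N$ denote the left side of the required inequality. In both cases $N\le2m$.

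**The dataset.** Label the $2K$ values $\frac12+\frac s{4K}$, for $s\in[2K]$, by the pairs $(k,\sigma)\in[K]\times\{\pm1\}$. Draw independent parameters $\theta_{jk}$, for $j\in[d]$ and $k\in[K]$, uniformly from $[-1,1]$.

Split $m$ *active* users into groups of size $g$, and give all other users the zero vector. The members of group $a$ share one vector, whose $j$th entry has label $(k_{aj},\sigma_{aj})$. Given $\theta$, these labels are independent, $k_{aj}$ is uniform, and $\sigma_{aj}$ has conditional mean $\theta_{jk_{aj}}$.

Let $\bar\theta_{jk}=\mathsf E[\theta_{jk}\mid D]$. If $r$ groups have $k_{aj}=k$ and their signs sum to $s$, the Beta posterior gives $\bar\theta_{jk}=s/(r+2)$. Hence
$$\sum_{a:\,k_{aj}=k}(\sigma_{aj}-\bar\theta_{jk})=2\bar\theta_{jk}.\tag{6}$$

**The test.** Call $j$ *visible* if $Z_j>1/4$, and in that case let $(\hat k_j,\hat\sigma_j)$ label the value nearest to $Z_j$. For (a), let $C_a=\emptyset$. For (b), let $C_a$ consist of the active users outside group $a$. Let $J_a$ be the set of visible coordinates that no member of $C_a$ sampled, and put
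$$T_a=\sum_{j\in J_a}\mathbf 1[k_{aj}=\hat k_j]\;\hat\sigma_j\,(\sigma_{aj}-\theta_{j\hat k_j}).$$

**Some group has a large score.** Call an active user $i$ *bad* if another active user also sampled $\alpha_i$, or if $|Z_{\alpha_i}-S_{\alpha_i}|\ge1/(8K)$. Let $\Gamma$ count the bad users. Let $\Phi$ count the visible coordinates that no active user sampled. Then
$$\mathsf E\Gamma\le m^2/d+64K^2\mathcal E\le m/50,\qquad\mathsf E\Phi\le16\mathcal E\le m/400.$$
The event $G=\{\Phi\le1600\mathcal E\}$ has probability at least $0.99$, and implies $|J_a|\le N$ for all $a$.

Condition on $(D,\alpha,Z)$. The conditional mean of $\theta$ is still $\bar\theta$. A visible coordinate lies in all of the sets $J_a$ or in at most one of them. By (6), it therefore contributes at most $2$ in absolute value to the conditional mean of $\sum_aT_a$.

For an active user $i$ in group $a$, write $j=\alpha_i$, $\sigma=\sigma_{aj}$ and $\bar\theta=\bar\theta_{jk_{aj}}$. Put $Y_i=2\sigma\bar\theta$ in case (a), and $Y_i=1-\sigma\bar\theta$ in case (b). If $i$ is not bad, then $j$ is visible and correctly decoded, and it contributes exactly $Y_i$.

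We have $|Y_i|\le2$. Since $\mathsf E[\sigma\bar\theta]=\mathsf E\theta_{jk}^2=1/3$, we also have $\mathsf EY_i=2/3$ in both cases. It follows that
$$\mathsf E\Big[\mathbf 1_G\sum_aT_a\Big]\ge\tfrac23m-2m\Pr[G^c]-4\mathsf E\Gamma-2\mathsf E\Phi\ge m/2.$$
So some group $a$ has $\mathsf E[\mathbf 1_GT_a]\ge g/2$. On $G$ we have $T_a\le2N\le4n$. The event
$$A=\{T_a\ge g/4,\ |J_a|\le N\}$$
therefore has probability at least $g/(16n)$.

**Removing the group.** Now run the mechanism with the vectors of group $a$ replaced by zero, but compute $T_a$ from the original labels. Denote this experiment by $\Pr_0$. For fixed $\theta$ and labels, $A$ depends only on $Z$ and the samples of $C_a$. Group privacy gives
$$\Pr\nolimits_0[A]\ge e^{-g\varepsilon}\frac g{16n}-g\delta\ge g\big(\delta^{3/4}/16-\delta\big)\ge\delta.$$

In this experiment, the labels of group $a$ are independent of $(Z,\alpha)$ given $\theta$. Conditionally on $(\theta,Z,\alpha)$, the terms of $T_a$ are thus independent and centred. Each is bounded by $2$, is non-zero with probability at most $1/K$, and has variance at most $1/K$.

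Put $V=N/K$. The event $A$ requires at least $g/8$ non-zero terms. The Chernoff and Bernstein inequalities therefore give
$$\delta\le(8eV/g)^{g/8}\qquad\text{and}\qquad\delta\le\exp\Big(-\frac{g^2/16}{2V+g/3}\Big).$$
Since $g\ge\ln(1/\delta)/8$, the first inequality gives $V=\Omega(g)$. The second then gives $V=\Omega(g^2/\ln(1/\delta))=\Omega(\lambda)$. ∎

*Proof of Theorem 1.1.* The upper bound follows from Theorems 4.1, 4.4 and 4.6.

For the lower bound, first take a multiple $m$ of $g$ in $[\lambda,2\lambda]$, and $K=\lfloor4/c\rfloor+1$. The conclusion of Lemma 5.1(a) fails, so $\mathcal E>m/(6400K^2)=\Omega(\lambda)$. This suffices if $\mu=\min\{b,d\}$ is less than $100\lambda$.

Otherwise take a multiple $m$ of $g$ in $[\mu/200,\mu/100]$, and $K=\lceil(2/c)(\mu/\lambda)^{1/3}\rceil$. By Lemma 5.1(b),
$$\mathcal E>\frac m{6400K^2}\qquad\text{or}\qquad1600\mathcal E+g\ge2\lambda^{2/3}\mu^{1/3}.$$
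Since $g\le\lambda\le\mu$, either alternative gives $\mathcal E=\Omega(\lambda^{2/3}\mu^{1/3})$. ∎

*Proof of Theorem 1.2.* The lower bound is Theorem 1.1 with $b=\lfloor n/2\rfloor$. The upper bounds are Theorems 4.5 and 4.6. ∎

## 6 Conclusion

Under (1), we have found the optimal error for the task of [1] with one sample per user, in terms of $n$, $d$, $\varepsilon$, $\delta$ and the coalition size. The original bound can be reduced by a factor of $d^{2/3}$ with a single message, and by a factor of $(nd)^{1/3}$ with many. No robust protocol can do better than the latter.

The lower bound uses only the output and the samples of the coalition. It therefore also applies to interactive protocols and to Secure Aggregation, whenever users know their own samples. Sampling $t>1$ coordinates without replacement remains open, as does the range $\delta>n^{-2}$.

## Appendix A: Proof of Lemma 4.2

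Fix the dataset. We sort the users into epochs according to $U_i$, and show by induction that the earlier epochs hide any report from the next one. Each step first shows that the position of an extra report in the shuffled list is hard to identify. It then uses this to reveal one more bit of every report in the relevant intervals.

### A.1 Epochs and Cells

Let $R\ge0$ be the least integer with $2^{-R/2}\le\tau_0$, so that $R+1\le2\log_2n\le w$. Put $t_r=2^{(r-R)/2}$. The *epoch* of user $i$ is the least $r\in\{0,\dots,R\}$ with $U_i\le t_r$.

For each $j$, the maximal dyadic intervals with $\tau_j(I)\ge t_r$ partition $[0,1]$. Divide each of them into $K$ equal parts $I'$, and call the sets $\{j\}\times I'$ the *$r$-cells*. The $0$-cells all have length $1/K$.

For $r<R$, say that $(j,I)$ *splits at time $r$* if $t_r\le\tau_j(I)<t_{r+1}$. Thresholds at least double from parent to child. So the parent of such an $I$, if there is one, has threshold below $t_{r-1}$, and its children have thresholds above $t_{r+1}$. This has two consequences.

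- The $(r+1)$-cells are obtained by halving each $r$-cell that lies in a pair splitting at time $r$.
- If $(j,I)$ splits at time $r$, every user of epoch $r$ with $\alpha_i=j$ and $x_i^{(j)}\in I$ stops at $I$.

Call a law on $[d]\times[0,1]$ *$r$-flat* if its first marginal is uniform and its density is constant on each $r$-cell. An $r$-flat law is also $(r+1)$-flat. Given that its epoch is $r$, a user's report is $r$-flat, because every strict ancestor of its stopping interval has threshold below $t_r$.

For $\xi\in[0,1]^d$, let $P_r^\xi$ choose $j$ uniformly and then choose a uniform point of the $r$-cell containing $(j,\xi^{(j)})$. Every $r$-flat law is a mixture of the laws $P_r^\xi$.

Suppose that $(j,I)$ has level $\ell$ and splits at time $r$. Then $\tau_j(I)<1$, so (2) gives $c_j(I)\tau_j(I)\ge a_\ell$. Each user has epoch $r$ with probability at least $t_r(1-2^{-1/2})\ge\tau_j(I)/5$. By a Chernoff bound, at least $a_\ell/10$ users of epoch $r$ have $x_i^{(j)}\in I$, except with probability $e^{-a_\ell/40}\le e^{-2w}$.

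Call $j$ *thin* if this fails for some splitting pair $(j,I)$. There are at most $2/\tau_0\le n$ such pairs for each $j$. By Markov's inequality, the fraction of thin coordinates is at most $e^{-w}$, except with probability $ne^{-w}$.

From now on we condition on an assignment of epochs with this property. The reports remain independent, and we write $P_i$ for the conditional law of report $i$.

### A.2 The Inductive Statement

For $H\subseteq[n]$, let $Y_r^H$ consist of the dummies and the reports of the users in $H$ with epoch less than $r$. Write $\langle Y,P\rangle$ for the shuffled list of $Y$ together with an independent *extra* report drawn from $P$. Let $\eta=e^{-c'\varepsilon^2w}$ for a small absolute constant $c'>0$.

**Claim.** *There is an absolute constant $A$ with the following property. Let $0\le r\le R$, and let $H$ omit at most $b+1+R-r$ users. Then for every $r$-flat $P$,*
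$$\langle Y_r^H,P\rangle\approx_{\varepsilon/4,\,\delta_r}\langle Y_r^H,\mathrm{Unif}\rangle,\qquad\delta_r=A^{r+1}\eta.$$

To deduce the lemma, take $r=R$, $H=[n]\setminus(C\cup\{u\})$ and $P=P_u$. The reports of epoch $R$ are added by post-processing. The total additive error is $\delta_R+ne^{-w}=n^{O(1)}e^{-\Omega(\varepsilon^2w)}\le\delta/100$.

For $r=0$, the list $Y_0^H$ consists of the $Kw$ dummies, and a $0$-flat law has density at most $K$ relative to the uniform law. As in Theorem 4.5, Lemma 3.1(a) gives the stronger statement
$$\langle Y_0^H,P\rangle\approx_{\varepsilon/8,\,O(\eta)}\langle Y_0^H,\mathrm{Unif}\rangle.\tag{7}$$

Now let $r\ge1$, and assume the claim for all $s<r$. Fix $H$. By mixing, we may take $P=P_r^\xi$.

### A.3 The Extra Report Is Hard to Locate

For $s<r$, let $V_s$ be the list of $s$-cells of $\langle Y_{s+1}^H,P_s^\xi\rangle$. Let $z_p$ be the cell at position $p$. Let $q_p$ be the conditional probability, given $V_s$, that the extra report is at position $p$. On lists outside the support of $V_s$, set $q_p=0$.

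Call an $s$-cell *critical* if it contains a point $(j,\xi^{(j)})$ with $j$ not thin, and lies in a pair $(j,I)$ that splits at time $s$. For a critical cell $z$, define
$$\Lambda(z)=d\sum_iP_i(z),$$
where sums over $i$ range over the users in $H$ with epoch at most $s$.

Let $\ell$ be the level of $I$. The set $H$ omits at most $b+1+R\le a_\ell/20$ users. So at least $a_\ell/20$ users of epoch $s$ in $H$ have $x_i^{(j)}\in I$, and each of them has $P_i(z)\ge1/(dK^3)$. Hence
$$\Lambda(z)\ge4w(3/2)^\ell.\tag{8}$$

Call position $p$ *exposed* if $z_p$ is critical and $q_p>4/\Lambda(z_p)$. Let $\pi$ be the probability that the position of the extra report is exposed. We show that
$$\pi\le6\delta_s.\tag{9}$$

By symmetry, exposure depends only on the multiset $V$ of cells and on the cell $z$ in question. Let $X(V,z)$ be its indicator. Let $Y$ be the multiset of $s$-cells of $Y_{s+1}^H$. The extra report falls in each critical cell with probability $1/d=\sum_iP_i(z)/\Lambda(z)$, so
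$$\pi=\sum_i\sum_{z\text{ critical}}\frac{P_i(z)}{\Lambda(z)}\,\mathsf E\,X(Y+z,z).$$
The weights in this sum total at most $1$.

Let $Y^{(i)}$ be $Y$ with the report of $i$ replaced by an independent draw from $P_s^\xi$. Both $P_i$ and $P_s^\xi$ are $s$-flat. Apply the claim for $s$ and $H\setminus\{i\}$ to each of them, and add the remaining reports of epoch $s$ by post-processing. Since $e^{\varepsilon/2}\le2$, this gives
$$\mathsf E\,X(Y+z,z)\le2\,\mathsf E\,X(Y^{(i)}+z,z)+3\delta_s.$$

When $z$ is drawn from $P_i$, the multiset $Y^{(i)}+z$ is distributed as that of $V_s$, with $z$ as the cell of user $i$. Distinct users occupy distinct positions, so
$$\pi\le3\delta_s+2\,\mathsf E\sum_{p\text{ exposed}}\frac1{\Lambda(z_p)}\le3\delta_s+\frac12\,\mathsf E\sum_{p\text{ exposed}}q_p=3\delta_s+\frac\pi2.$$
This proves (9).

### A.4 Composing the Refinements

We generate the $r$-cells of $\langle Y_r^H,P_r^\xi\rangle$ by a Markov chain that starts from $V_0$. At step $s=0,\dots,r-1$, refine the $s$-cells to $(s+1)$-cells. If $s+1<r$, then add the cells of the users in $H$ with epoch $s+1$ and reshuffle, which produces $V_{s+1}$.

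Given $V_s$ and the position of the extra report, every other halved cell is refined by an independent fair coin, because its report is $s$-flat. The extra report takes the half containing $(j,\xi^{(j)})$. Relative to fair coins, the refinement therefore has density
$$1+\sum_pq_p\sigma_p.\tag{10}$$
The sum runs over the positions whose cell is halved and contains a point $(j,\xi^{(j)})$. The sign $\sigma_p$ is $+1$ if the chosen half contains that point, and $-1$ otherwise.

We compare this *exact* chain with three others, which differ from it only in the refinement.

- The *truncated* chain keeps only the critical, unexposed positions in (10).
- The *stopped* chain follows the truncated chain, but uses fair coins from the first step $s$ at which $v_0+\dots+v_s>30/w$. Here $v_s=\sum_{p:\,z_p\text{ critical}}(4/\Lambda(z_p))^2$, evaluated before the refinement at step $s$.
- The *fair* chain always uses fair coins. It generates the $r$-cells of $\langle Y_r^H,P_0^\xi\rangle$.

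**Exact and truncated.** Dropping terms from (10) changes the refinement in total variation by at most the sum of the dropped $q_p$. A dropped position is either exposed or on a thin coordinate. By (9), under the exact chain this sum has mean at most $6\delta_s+e^{-w}$. Coupling step by step, the two chains are within total variation distance $\sum_{s<r}(6\delta_s+e^{-w})$.

**Stopped and fair.** The density of the stopped chain relative to the fair chain is $\prod_s(1+G_s)$. Before stopping, $G_s$ is a sum of independent fair signs whose squared coefficients total at most $v_s$. After stopping, it is zero. Lemma 3.1(b) with $v=30/w$ relates the two chains by $\approx_{\varepsilon/8,O(\eta)}$, and shows that the density has second moment at most $2$.

**Truncated and stopped.** These chains agree unless stopping occurs, so it suffices to bound its probability.

The fair chain can be realized by drawing the dummies, the reports and an extra report from $P_0^\xi$ in advance, and then revealing their cells progressively. Under this chain, $W=\sum_sv_s$ is a sum of independent contributions, one from each report or dummy. For each $j$ and $\ell$, at most one critical cell over all steps lies in a splitting pair $(j,I)$ of level $\ell$. By (8), each contribution is therefore at most $w^{-2}\sum_\ell(4/9)^\ell\le2/w^2$.

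The expected contribution of the users is
$$\sum_s\sum_{z\text{ critical}}\frac{\Lambda(z)}d\cdot\frac{16}{\Lambda(z)^2}\le\frac4w\sum_{\ell\ge0}(2/3)^\ell=\frac{12}w.$$
Each of the $Kw$ dummies hits a given cell with probability at most $1/(dK)$, so together they contribute at most $2/w$ in expectation. The extra report contributes at most $2/w^2\le1/w$.

Thus $\mathsf EW\le15/w$, and a Chernoff bound gives $\Pr[W>30/w]\le e^{-2w}$ under the fair chain. By Cauchy–Schwarz and the second moment bound, the stopped chain stops with probability at most $2e^{-w}$.

**Completing the induction.** All of the reports involved are $r$-flat, so their values can be regenerated from their $r$-cells by post-processing. The three comparisons therefore relate $\langle Y_r^H,P_r^\xi\rangle$ to $\langle Y_r^H,P_0^\xi\rangle$ with privacy parameter $\varepsilon/8$. By (7) and post-processing, a further $\varepsilon/8$ takes us to $\langle Y_r^H,\mathrm{Unif}\rangle$.

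The total privacy parameter is $\varepsilon/4$. The total additive error is at most $A'\big(\eta+\sum_{s<r}\delta_s\big)$ for an absolute constant $A'$ that does not depend on $A$. This is at most $A^{r+1}\eta$ once $A\ge2A'+2$, which proves the claim and the lemma. ∎

## References

[1] M. Scott, G. Cormode, C. Maple. Applying the shuffle model of differential privacy to vector aggregation. arXiv:2112.05464, 2021. See also arXiv:2201.13266.

[2] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.

[3] H. Asi, V. Feldman, J. Nelson, H. Nguyen, K. Talwar, S. Zhou. Private vector mean estimation in the shuffle model: optimal rates require many messages. arXiv:2404.10201, 2024.

[4] S. Takagi, S. P. Liew. Shuffling-aware optimization for private vector mean estimation. arXiv:2604.28032, 2026.

[5] S. Wang *et al.* Beyond statistical estimation: differentially private individual computation via shuffling. arXiv:2406.18145, 2024.

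[6] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography from anonymity. FOCS 2006.

[7] B. Balle, J. Bell, A. Gascón, K. Nissim. Private summation in the multi-message shuffle model. CCS 2020.

[8] V. Balcer, A. Cheu, M. Joseph, J. Mao. Connecting robust shuffle privacy and pan-privacy. SODA 2021.

[9] A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC 2021.

[10] V. Feldman, M. Shenfeld. Privacy amplification by random allocation. arXiv:2502.08202, 2025.

[11] L. Chua *et al.* Balls-and-bins sampling for DP-SGD. AISTATS 2025.

[12] M. B. Ertan, M. van Dijk. Fundamental limitations of favorable privacy-utility guarantees for DP-SGD. arXiv:2601.10237, 2026.

[13] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

[14] T. Steinke, J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality* 7(2), 2016.

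[15] V. Feldman, A. McMillan, K. Talwar. Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling. FOCS 2021.

[16] Y. He, R. Vershynin, Y. Zhu. Algorithmically effective differentially private synthetic data. COLT 2023.

[17] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling: from local to central differential privacy via anonymity. SODA 2019.

[18] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9(3–4), 2014.
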